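# Transporting Regression Calibration from External Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A target study records one error-prone measurement $W$ of an exposure $X\in\mathbb R^p$, and a source study from another population records two. The studies share the error distribution given covariates $Z\in[0,1]^d$. We determine how accurately the target calibration function $\mathbb E(X\mid W,Z)$ can be learned from this design. The unknown error density has exponential tails and Sobolev smoothness $\beta>0$. It may be asymmetric, and its characteristic function may vanish or decay arbitrarily fast. Suppose that both samples have size of order $n$, that the observable functions are $s$-smooth in the covariates, and that the two exposure distributions are within total variation distance $\Delta$. Then the minimax mean absolute error is, up to logarithmic factors,
$$
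n^{-1/(2+p/\beta+d/s)}+\Delta\,n^{-1/(4+p/\beta+2d/s)} .
$$
The first term is the rate available from internal replicates. The second is the cost of population heterogeneity, and no fixed number of additional source replicates reduces its order. Our estimator fits the two studies jointly and does not need to know $\Delta$. We also show that learning a correction from the source and averaging it over the target is polynomially suboptimal, already for a scalar exposure without covariates.

## 1 Introduction

### 1.1 Background and Motivation

When an exposure $X$ is seen only through a surrogate $W$, many corrections rest on the calibration function $\mathbb E(X\mid W,Z)$. It is the best predictor of a subject's true exposure, and it is the quantity that replaces $X$ in regression calibration. With replicates from the population under study, it is the regression of one measurement on the other.

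Many studies have no replicates and must borrow them. A well-known difficulty then arises. Two populations can share an error distribution and still have different calibration functions, because calibration also depends on the exposure distribution (Carroll et al., 2006, Chapter 2).

Zhao, Liu and Wang (2026) formalized this two-study design by assuming that only the conditional error distribution is shared. Their method, Fuse-EIV, estimates population averages $\mathbb E\{\Psi(X,Z)\}$ by dividing by an error characteristic function learned in the source. It requires symmetric errors with a nonvanishing characteristic function. For general $\Psi$, its rate bounds are logarithmic when the errors are normal and the exposure density has finite smoothness. Asymmetric errors and multivariate exposures are left for future work.

We ask whether the same design can supply the calibration function itself, and how much is lost because the replicates come from another population.

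### 1.2 Related Literature

For a known error distribution, Tweedie's formula and its extensions express posterior means through the surrogate density (Robbins, 1956; Raphan and Simoncelli, 2011; Torres, 2026). For an unknown error distribution, Krutchkoff (1967) and Ignatiadis et al. (2023) regress one replicate on the others. That approach needs replicates from the target population. Li et al. (2026) study the transportability of linear calibration from external validation data.

A second literature recovers the exposure distribution from replicates, starting with Kotlarski (1967). Most rate results assume lower bounds on characteristic functions (Li and Vuong, 1998; Delaigle et al., 2008; Comte and Kappus, 2015). Evdokimov and White (2012) and Capitao-Miniconi et al. (2024) allow zeros. Even for known normal errors, however, exposure densities of finite smoothness can be estimated only at logarithmic rates (Fan, 1991).

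We know of no published minimax theory for nonparametric calibration with an error distribution learned in a different population. Table 1 compares the settings.

**Table 1.** Settings of the closest methods.

| Method | Information on the error | Populations | Object estimated |
|---|---|---|---|
| Tweedie-type formulas | Known distribution | One | Calibration function |
| Regression on replicates | Replicates | One | Calibration function |
| Li et al. (2026) | Validation data | Two | Linear calibration |
| Fuse-EIV | Replicates, symmetry, no Fourier zeros | Two | Population averages |
| This paper | Replicates | Two | Calibration function |

### 1.3 Our Approach and Contributions

We make three contributions.

First, we prove a stability inequality that needs no lower bound on any characteristic function. Up to logarithms, calibration is Lipschitz in the surrogate densities and the source regression. It depends on the distribution of replicate differences through a square root, multiplied by the distance between the populations. The proof combines reflection of a convolution factor with exponential tilting. These two devices appear in Hörmander's (1990, Section 4.3) proof of the Titchmarsh–Lions theorem on supports. Here we use them quantitatively, to compare two different error densities.

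Second, we construct an estimator from this inequality and prove a matching lower bound. The rate is polynomial throughout a class that contains normal, Laplace, uniform and skewed errors, in any fixed dimension.

Third, we show that the order of estimation matters. A correction learned from the source alone and then averaged over the target cannot attain the optimal exponent.

## 2 Problem Setup and Identification

The target study $\mathcal T$ provides $n$ independent copies of $(W,Z)$, with $W=X+U$. The independent source study $\mathcal S$ provides $m$ independent copies of $(W^{(1)},W^{(2)},Z)$, with $W^{(r)}=X+U^{(r)}$. The estimand is
$$
\mu(w,z)=\mathbb E_{\mathcal T}(X\mid W=w,Z=z).
$$
The case $d=0$ means that there are no covariates.

Put $N=n+m$ and $L=\log N$. We assume that $\min(n,m)\ge N^{c_0}$ for a fixed $c_0>0$, and that $N$ is sufficiently large. The constants $c,C>0$ depend only on the fixed parameters of the model.

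We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^p)$, $\|\cdot\|_{H^\beta}$ for the Sobolev norm, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. For a function or measure $\nu$, its tilt is $\nu_\theta=e^{\theta^\top x}\nu$ and its reflection through the origin is $\nu^-$. In $\nu_\theta^-$, the tilt is applied first.

**Assumption 1 (Conditional transportability).** Given $Z=z$, the exposure and the errors are mutually independent. All errors in both studies have the same density $g(\cdot\mid z)$.

This is the transportability assumption of Zhao, Liu and Wang (2026), with independence of exposure and error imposed in the source as well as the target. Let $F_{\mathcal T}$ and $F_{\mathcal S}$ be the conditional exposure distributions. We omit $z$ from the notation when it is fixed.

**Assumption 2 (Tails and smoothness).** For every $z$, the triple $(F_{\mathcal T},F_{\mathcal S},g)$ is *admissible*, meaning that
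$$
\int e^{|x|}\,dF_\iota\le M\quad(\iota=\mathcal T,\mathcal S),\qquad
\int u\,g(u)\,du=0,\qquad
\sup_{|\theta|\le1}\|g_\theta\|_{H^\beta}\le M .
$$

After a change of units, this covers normal errors for every $\beta$, Laplace errors for $\beta<3/2$, and uniform or centered exponential errors for $\beta<1/2$. The exposures need not have densities.

For $\iota\in\{\mathcal T,\mathcal S\}$, define
$$
f_\iota=F_\iota*g,\qquad q_\iota=(xF_\iota)*g .
$$
Then $\mu=q_{\mathcal T}/f_{\mathcal T}$. The surrogate densities $f_\iota$ are observable. So is $q_{\mathcal S}(w)=\mathbb E_{\mathcal S}(W^{(2)}\mid W^{(1)}=w)f_{\mathcal S}(w)$.

Let $D=W^{(1)}-W^{(2)}$ have density $f_D$, and put $G(\theta)=\int e^{2\theta^\top x}\,dF_{\mathcal S}$. Our last observable function is
$$
J(\theta,y)=\mathbb E_{\mathcal S}\{e^{\theta^\top(W^{(1)}+W^{(2)})}\mid D=y\}\,f_D(y)
=G(\theta)\,(g_\theta*g_\theta^-)(y). \tag{1}
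$$

**Assumption 3 (Covariate regularity).** In both studies, $Z$ has a density between $1/M$ and $M$ on $[0,1]^d$. The maps $z\mapsto f_{\mathcal T},f_{\mathcal S},q_{\mathcal S}$, with values in $L^2$, have $s$-Hölder norm at most $M$. The same holds for $z\mapsto J(\theta,y)$, for every $y$ and $|\theta|\le1/8$.

The $s$-Hölder norm includes derivatives of all orders less than $s$. Assumption 3 concerns only observable functions and is void when $d=0$.

The model is identified by Kotlarski's argument. For small $\theta$,
$$
\nabla\log\int e^{\theta^\top x}\,dF_{\mathcal S}
=\frac{\int e^{\theta^\top w}q_{\mathcal S}(w)\,dw}{\int e^{\theta^\top w}f_{\mathcal S}(w)\,dw}. \tag{2}
$$
This determines the moment generating function of $F_{\mathcal S}$, and then those of $g$ and $F_{\mathcal T}$. Recovering distributions in this way is severely unstable. We show that $\mu$ is stable nevertheless.

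We measure the heterogeneity of a model $P$ by
$$
\Delta_z=\|F_{\mathcal T}(\cdot\mid z)-F_{\mathcal S}(\cdot\mid z)\|_1,\qquad
\Delta(P)=\mathbb E_{\mathcal T}\Delta_Z\in[0,2].
$$
For $\Delta\in[0,2]$, let $\mathcal P(\Delta)$ contain the models that satisfy Assumptions 1–3 and $\Delta(P)\le\Delta$.

## 3 The Joint Fitting Method

### 3.1 A Reflection Identity

Two candidate models can be compared by exchanging their error densities and reflecting them. The resulting change in distance involves the error densities only through their autocorrelations, which are what replicate differences reveal.

**Lemma 1 (Reflection identity).** *For finite signed measures $\nu,\tilde\nu$ and real functions $g,\tilde g\in L^2$,*
$$
\|\nu*\tilde g^--\tilde\nu*g^-\|^2-\|\nu*g-\tilde\nu*\tilde g\|^2
=\int(\tilde g*\tilde g^--g*g^-)\,d(\nu*\nu^--\tilde\nu*\tilde\nu^-).
$$
*The right side is at most $(\|\nu\|_1^2+\|\tilde\nu\|_1^2)\,\|g*g^--\tilde g*\tilde g^-\|_\infty$ in absolute value.*

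*Proof.* The substitution $w=x+x'-y$ gives
$$
\int\tilde g(x-y)g(x'-y)\,dy=\int g(w-x)\tilde g(w-x')\,dw .
$$
Integrating against $\nu(dx)\tilde\nu(dx')$ shows that the two cross terms agree. Each remaining term has the form $\|\nu*g\|^2=\|\nu*g^-\|^2=\int(g*g^-)\,d(\nu*\nu^-)$. ∎

### 3.2 Estimation of Nuisance Functions

Define the exponents
$$
a=\frac1{2+p/\beta+d/s},\qquad b=\frac1{4+p/\beta+2d/s},
$$
and the kernel $K_\lambda(y)=\prod_{i=1}^p\sin(y_i/\lambda)/(\pi y_i)$.

Partition $[0,1]^d$ into cubes of side $\ell$. Let $l_j(z)$ be the weights, evaluated at $z$, of the least squares polynomial fit of degree less than $s$ on the cube containing $z$. Set the weights to zero if the fit is singular. When $d=0$, use equal weights. Define
$$
\begin{aligned}
\hat f_{\mathcal T}(w)&=\sum_{j\in\mathcal T}l_j(z)K_\lambda(w-W_j),
&&\lambda=n^{-a/\beta},\ \ \ell\asymp n^{-a/s},\\
(\hat f_{\mathcal S},\hat q_{\mathcal S})(w)&=\sum_{j\in\mathcal S}l_j(z)\,(1,W_j^{(2)})\,K_\lambda(w-W_j^{(1)}),
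&&\lambda=m^{-a/\beta},\ \ \ell\asymp m^{-a/s},\\
\hat J(\theta,y)&=\sum_{j\in\mathcal S}l_j(z)\,e^{\theta^\top(W_j^{(1)}+W_j^{(2)})}K_\lambda(y-D_j),
&&\lambda=m^{-b/\beta},\ \ \ell\asymp m^{-2b/s}.
\end{aligned}
$$

### 3.3 The Estimator

Let $\Theta=\{\theta:|\theta|\le1/(8L)\}$. A tilde marks quantities computed from a candidate triple $(\tilde F_{\mathcal T},\tilde F_{\mathcal S},\tilde g)$.

**Algorithm 1.** For each $z$:

1. Call an admissible triple *feasible* if
$$
\begin{gathered}
\|\tilde f_{\mathcal T}-\hat f_{\mathcal T}\|\le L^2n^{-a},\qquad
\|\tilde f_{\mathcal S}-\hat f_{\mathcal S}\|+\|\tilde q_{\mathcal S}-\hat q_{\mathcal S}\|\le L^2m^{-a},\\
\sup_{\theta\in\Theta,\,|y|\le N}|\tilde J-\hat J|\le L^2m^{-2b}.
\end{gathered}\tag{3}
$$
2. Choose a feasible triple that minimizes $\|\tilde F_{\mathcal T}-\tilde F_{\mathcal S}\|_1$ to within $1/N$.
3. Return $\hat q=\tilde q_{\mathcal T}$. Return as $\hat\mu(w,z)$ the projection of $\tilde q_{\mathcal T}(w)/\tilde f_{\mathcal T}(w)$ onto the ball of radius $L$, with $0/0=0$.

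If no triple is feasible, both estimates are zero.

To make the choice measurable, we search a fixed countable family of admissible triples and take its first suitable member. The family is chosen to be dense for the distances in (3) together with the value of the objective. Such a family exists because these quantities lie in a separable space.

Minimizing a functional over a confidence set, as in step 2, follows Donoho (1988). The fitted exposure and error distributions need not be accurate separately.

### 3.4 Application to Regression Models

Suppose that $\mathbb E_{\mathcal T}(Y\mid X,W,Z)$ is polynomial in $X$, with coefficients depending on $Z$. Then $\mathbb E_{\mathcal T}(Y\mid W,Z)$ has the same coefficients, with each monomial $\Psi(X)$ replaced by
$$
\mu_\Psi(W,Z)=\mathbb E_{\mathcal T}\{\Psi(X)\mid W,Z\}.
$$
The fitted triple also supplies these regressors. For a polynomial $\Psi$ of degree $r\ge1$, let $\hat\mu_\Psi$ be $\{(\Psi\tilde F_{\mathcal T})*\tilde g\}/\tilde f_{\mathcal T}$, truncated at $\pm L^{r+1}$.

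## 4 Theoretical Properties

The remaining proofs are in Appendices A1–A4.

### 4.1 Stability of the Calibration Function

**Theorem 1 (Stability).** *Consider two admissible triples with $\|F_{\mathcal T}-F_{\mathcal S}\|_1\le\Delta$ and $\|\tilde F_{\mathcal T}-\tilde F_{\mathcal S}\|_1\le\Delta$. Put*
$$
\varepsilon=\|f_{\mathcal T}-\tilde f_{\mathcal T}\|+\|f_{\mathcal S}-\tilde f_{\mathcal S}\|+\|q_{\mathcal S}-\tilde q_{\mathcal S}\|
+\Delta\sup_{\theta\in\Theta,\,y}|J-\tilde J|^{1/2}+N^{-1}.
$$
*Then $\|q_{\mathcal T}-\tilde q_{\mathcal T}\|\le CL^{2+p/2}\varepsilon$, where $C$ depends only on $p$ and $M$.*

Neither the decay nor the zeros of the error characteristic function enter this bound.

### 4.2 Minimax Rates

The risk of an estimator is its expected mean absolute error in the target population,
$$
\mathcal R(\hat\mu,P)=\mathbb E\int|\hat\mu(w,z)-\mu(w,z)|\,dP_{\mathcal T}(w,z).
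$$

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$
\mathcal R(\hat\mu,P)\le CL^{4+p}\{n^{-a}+m^{-a}+\Delta(P)\,m^{-b}\}.
$$
*For each $z$, the same bound with $\Delta_z$ in place of $\Delta(P)$ holds for $\{\mathbb E\|\hat q-q_{\mathcal T}\|^2\}^{1/2}$ and for $\{\mathbb E\|(\hat\mu-\mu)f_{\mathcal T}\|^2\}^{1/2}$.*

The last bound controls the excess squared prediction error on any region where the surrogate density is bounded below.

**Corollary 1 (Conditional moments).** *For every fixed polynomial $\Psi$, the risk of $\hat\mu_\Psi$ for $\mu_\Psi$ is at most $L^{C}(n^{-a}+m^{-b})$, where $C$ may depend on $\Psi$.*

**Theorem 3 (Lower bound).** *Let $M$ be sufficiently large. For every $\Delta\in[0,2]$,*
$$
\inf_{\hat\mu}\sup_{P\in\mathcal P(\Delta)}\mathcal R(\hat\mu,P)\ge c\,\{N^{-a}+\Delta\,m^{-b}\}.
$$
*This remains true if every source subject has any fixed number $R\ge2$ of replicates, the errors are known to be symmetric, and $F_{\mathcal S}$ and the covariate distributions are known.*

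When $\beta\ge p/2$ and $\Delta\ge1/N$, the term $\Delta m^{-b}$ also persists if the error characteristic function is known to be positive, as Fuse-EIV assumes.

**Corollary 2 (Minimax rate).** *Let $M$ be sufficiently large. Up to logarithmic factors:*

1. *If $n\asymp m$, the minimax risk over $\mathcal P(\Delta)$ is $n^{-a}+\Delta n^{-b}$. Algorithm 1 attains it for all $\Delta$ simultaneously.*
2. *If heterogeneity is unrestricted and $m\le n^{a/b}$, the minimax risk is $m^{-b}$.*

Both statements follow by comparing Theorems 2 and 3, since $a>b$.

For samples of comparable size, external replicates therefore give the internal rate exactly when $\Delta\lesssim n^{-(a-b)}$, up to logarithms. For very smooth errors and no covariates, any fixed amount of heterogeneity changes the rate from nearly $n^{-1/2}$ to nearly $n^{-1/4}$.

The rate $m^{-b}$ is the square root of the estimation error of $J$. In the expansion of Zhao, Liu and Wang (2026), orthogonal correction leaves the square of the nuisance error, multiplied by an amplification factor. Theorem 3 applies to every estimator, so no such correction can remove the square root here.

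### 4.3 Two-Step Corrections Are Suboptimal

Take $p=1$ and $d=0$. Call an estimator of $q_{\mathcal T}$ *two-step* if it has the form
$$
\check q(w)=\frac1n\sum_{j\in\mathcal T}\hat K(w,W_j),
$$
where $\hat K$ is any jointly measurable kernel built from the source sample.

This class includes deconvolution kernels and linear Tweedie-type operators with an estimated error distribution, tuned without the target data. It also allows any added correction that is affine in the target empirical distribution. The orthogonal correction of Fuse-EIV has that form when the target characteristic function is estimated linearly.

**Theorem 4 (Cost of two-step estimation).** *Let $\beta\ge1/2$ and let $M$ be sufficiently large. Every two-step estimator satisfies*
$$
\sup_{P\in\mathcal P(2)}\{\mathbb E\|\check q-q_{\mathcal T}\|^2\}^{1/2}\ge c\,(mL^2)^{-\beta/(4\beta+2)} .
$$

When $n\gtrsim m$, Algorithm 1 attains $m^{-\beta/(4\beta+1)}$ in the same loss, up to logarithms.

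The gap arises because a two-step estimator must learn its correction separately in each frequency band. Joint fitting also uses the requirement that one exposure distribution explain the target data in all bands. Table 2 compares the rates.

**Table 2.** Rates for $p=1$, $d=0$ and $n\asymp m$, omitting logarithms. The last column is the lower bound of Theorem 4 for $q_{\mathcal T}$.

| Smoothness | Same population | Different populations | Two-step estimators |
|---|---|---|---|
| $\beta=1/2$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| $\beta=1$ | $n^{-1/3}$ | $n^{-1/5}$ | $n^{-1/6}$ |
| $\beta\ge1/2$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(4\beta+1)}$ | $n^{-\beta/(4\beta+2)}$ |
| $\beta\to\infty$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ |

## 5 Discussion

Conditional transportability allows a nonlinear calibration function to be recovered at a polynomial rate, including in models where the exposure distribution can be learned only at a logarithmic rate. Symmetry and nonvanishing characteristic functions are unnecessary for this purpose. The unavoidable cost of using another population is the term $\Delta m^{-b}$.

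Several questions remain open. Algorithm 1 is a nonconvex problem that takes $(\beta,s,M)$ as given, and we provide neither an efficient implementation nor a numerical study. We have not optimized the logarithmic factors. Outside the regimes of Corollary 2, the two bounds need not match. Finally, Assumption 3 places covariate smoothness on observable functions. Placing it on the error density itself gives a smaller model, in which the dependence on $d/s$ may improve.

## Appendix A1. Proof of Theorem 1

We begin with two facts.

First, $e^{|u|/\sqrt p}\le\sum_i(e^{u_i}+e^{-u_i})$, so $\|e^{|u|/\sqrt p}g\|\le2pM$. The Cauchy–Schwarz inequality then gives $\int e^{c|u|}g\le C$. Hence every admissible triple satisfies
$$
\int e^{c|w|}\{f_\iota(w)+|q_\iota(w)|\}\,dw\le C. \tag{A1}
$$

Second, Hölder's inequality gives $\|H_\theta\|\le\|H\|^{1-1/L}\|H_{L\theta}\|^{1/L}$ for any function $H$. Since $\varepsilon\ge1/N$, we have $\varepsilon^{1-1/L}\le e\varepsilon$. Thus
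$$
\|H\|\le C\varepsilon\ \text{ and }\ \|H_{L\theta}\|\le C
\quad\Longrightarrow\quad\|H_\theta\|\le C'\varepsilon. \tag{A2}
$$
In both uses below, $|L\theta|\le1/8$. The second hypothesis then follows from $(\nu*g)_\theta=\nu_\theta*g_\theta$, Young's inequality and Assumption 2.

Put $\nu=F_{\mathcal T}-F_{\mathcal S}$, define $\tilde\nu$ likewise, and fix $\theta\in\Theta$. The same Hölder inequality in total variation shows that $\nu_\theta,\nu_{2\theta},\tilde\nu_\theta,\tilde\nu_{2\theta}$ have norm at most $C(\Delta+1/N)$. Write $G=G(\theta)$ and $\tilde G=\tilde G(\theta)$. Both lie in $[1/M,M]$, and $J$ and $\tilde J$ are bounded. Consequently, the right side of Lemma 1 is $O(\varepsilon^2)$ in both applications below.

*Step 1: tilt.* We have $\|\nu*g-\tilde\nu*\tilde g\|\le\varepsilon$. By (A2),
$$
\|\nu_\theta*g_\theta-\tilde\nu_\theta*\tilde g_\theta\|\le C\varepsilon .
$$

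*Step 2: reflect.* Apply Lemma 1 to the measure $G^{-1/2}\nu_\theta$, the function $G^{1/2}g_\theta$, and their counterparts with tildes. By (1), the autocorrelations are $J(\theta,\cdot)$ and $\tilde J(\theta,\cdot)$. After division by $(G\tilde G)^{1/2}$, we obtain
$$
\|G^{-1}\nu_\theta*\tilde g_\theta^--\tilde G^{-1}\tilde\nu_\theta*g_\theta^-\|\le C\varepsilon .
$$

*Step 3: tilt again.* Reflection has reversed the sign of the tilt on the error, so
$$
e^{\theta^\top y}(\nu_\theta*\tilde g_\theta^-)(y)
=\int e^{\theta^\top y}e^{\theta^\top x}e^{\theta^\top(x-y)}\tilde g(x-y)\,d\nu(x)
=(\nu_{2\theta}*\tilde g^-)(y).
$$
By (A2),
$$
\|G^{-1}\nu_{2\theta}*\tilde g^--\tilde G^{-1}\tilde\nu_{2\theta}*g^-\|\le C\varepsilon .
$$

*Step 4: reflect back.* Apply Lemma 1 to $G^{-1}\nu_{2\theta}$, $g$, and their counterparts. The autocorrelations are now $J(0,\cdot)$ and $\tilde J(0,\cdot)$. Hence
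$$
\Gamma(\theta):=\frac{\nu_{2\theta}*g}{G(\theta)}-\frac{\tilde\nu_{2\theta}*\tilde g}{\tilde G(\theta)}
\qquad\text{satisfies}\qquad\sup_{\theta\in\Theta}\|\Gamma(\theta)\|\le C\varepsilon. \tag{A3}
$$

*Step 5: differentiate.* Choose $r_0\in(0,1/8]$ with $M^{2r_0}\le3/2$, and fix a unit vector $v$. For complex $|\tau|\le r_0$, Jensen's inequality gives $|G(\tau v)-1|\le M^{2r_0}-1\le1/2$. The same holds for $\tilde G$. Thus $\tau\mapsto\Gamma(\tau v)$ is an analytic $L^2$-valued function, bounded by $C$ on this disc.

For $|\tau|\le r_0/L$, its Taylor polynomial of degree $\lceil L\rceil$ has error at most $CL^{-L}\le C/N$. By (A3), that polynomial has norm at most $C\varepsilon$ on $[-r_0/L,r_0/L]$.

Bernstein's inequality states that $|Q'(0)|\le(k/t)\sup_{[-t,t]}|Q|$ for a polynomial $Q$ of degree at most $k$. Apply it to inner products of the Taylor polynomial with unit vectors of $L^2$. This gives $\|\nabla\Gamma(0)\|\le CL^2\varepsilon$.

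Let $\alpha=\int x\,dF_{\mathcal S}=\int wf_{\mathcal S}(w)\,dw$. Direct differentiation gives
$$
q_{\mathcal T}-\tilde q_{\mathcal T}
=\tfrac12\nabla\Gamma(0)+(q_{\mathcal S}-\tilde q_{\mathcal S})+\alpha\,(\nu*g)-\tilde\alpha\,(\tilde\nu*\tilde g).
$$
Split the integral for $\alpha-\tilde\alpha$ at $|w|=CL$. The Cauchy–Schwarz inequality inside and (A1) outside give $|\alpha-\tilde\alpha|\le CL^{1+p/2}\varepsilon$. The theorem follows. ∎

## Appendix A2. Proofs of Theorem 2 and Corollary 1

**Lemma A1.** *For each $z$, with probability at least $1-C/N$, the true triple satisfies (3) with half the stated tolerances.*

*Proof.* Consider one of the estimators in Section 3.2, and let $n'$ be its sample size.

*Design.* The expected count in the cube is of order $n'\ell^d$, which is at least a positive power of $N$. The population Gram matrix of the rescaled monomials has eigenvalues bounded below. By Bernstein's exponential inequality, with probability $1-O(1/N)$, the count is of order $n'\ell^d$ and the sample Gram matrix also has eigenvalues bounded below. On this event the weights reproduce polynomials of degree less than $s$, and
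$$
\max_j|l_j|\le C/(n'\ell^d),\qquad\sum_j|l_j|\le C .
$$
Condition on covariates in this event.

*Bias.* Polynomial reproduction and Assumption 3 give a covariate bias of at most $C\ell^s$. The functions $f_\iota$ and $q_{\mathcal S}$ have bounded $H^\beta$ norm, so smoothing by $K_\lambda$ changes them by at most $C\lambda^\beta$ in $L^2$.

The Fourier transform of $J(\theta,\cdot)$ is $G(\theta)|\mathcal Fg_\theta|^2$. Smoothing therefore changes $J$ uniformly by at most
$$
C\int_{|t|>1/\lambda}|\mathcal Fg_\theta(t)|^2\,dt\le C\lambda^{2\beta}.
$$
The three biases are $O(n^{-a})$, $O(m^{-a})$ and $O(m^{-2b})$.

*Fluctuation.* Put $\sigma=(n'\ell^d\lambda^p)^{-1/2}$. In the three cases, $\sigma$ is of order $n^{-a}$, $m^{-a}$ and $m^{-2b}$.

Discard each summand for which a surrogate exceeds $C_1L$ in norm. For large $C_1$, (A1) shows that this changes the estimator with probability $O(1/N)$. By the Cauchy–Schwarz inequality and $\lambda^{-p}\le N$, it changes the conditional mean by $O(1/N)$.

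For the first two estimators, the $j$th summand now has $L^2$ norm at most $CL|l_j|\lambda^{-p/2}$. The centered sum has expected norm at most $CL\sigma$. By McDiarmid's inequality, its norm is at most $CL^{3/2}\sigma$ with probability $1-1/N$.

For $\hat J$, the exponential weight is now bounded for $\theta\in\Theta$. Since $f_D=J(0,\cdot)\le M^2$, the $j$th summand has variance at most $Cl_j^2\lambda^{-p}$ and absolute value at most $C|l_j|\lambda^{-p}$. Bernstein's exponential inequality bounds the centered sum by $C(L^{1/2}\sigma+L\sigma^2)$, with failure probability any prescribed negative power of $N$. The summands have Lipschitz constants in $(\theta,y)$ that are polynomial in $N$. A net of polynomial size therefore makes the bound uniform over $\theta\in\Theta$ and $|y|\le N$.

All these bounds are smaller than half the tolerances for large $N$. ∎

**Proof of Theorem 2.** Fix $z$ and work on the event of Lemma A1. The selected triple satisfies $\|\tilde F_{\mathcal T}-\tilde F_{\mathcal S}\|_1\le\Delta_z+2/N$.

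For $\theta\in\Theta$ and $|\theta'|\le1/2$,
$$
e^{\theta'^\top y}J(\theta,y)=G(\theta)\,(g_{\theta+\theta'}*g_{\theta-\theta'}^-)(y)\le C .
$$
Thus $J$ and $\tilde J$ are at most $Ce^{-N/2}$ when $|y|>N$. Theorem 1 now applies with
$$
\varepsilon\le CL^2(n^{-a}+m^{-a}+\Delta_zm^{-b}),
$$
and bounds $\|\hat q-q_{\mathcal T}\|$.

Next, write
$$
f_{\mathcal T}(\hat\mu-\mu)=(f_{\mathcal T}-\tilde f_{\mathcal T})\hat\mu+(\tilde f_{\mathcal T}\hat\mu-\tilde q_{\mathcal T})+(\tilde q_{\mathcal T}-q_{\mathcal T}). \tag{A4}
$$
The first term has norm at most $L\varepsilon$. By Jensen's inequality, the second is bounded pointwise by $\{(|x|-L)_+\tilde F_{\mathcal T}\}*\tilde g$, whose norm is $O(1/N)$. Hence
$$
\|f_{\mathcal T}(\hat\mu-\mu)\|\le CL^{2+p/2}\varepsilon .
$$
The Cauchy–Schwarz inequality on $|w|\le CL$, together with (A1) outside this ball, bounds the $L^1$ norm by $CL^{2+p}\varepsilon$.

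On the exceptional event, which has probability $O(1/N)$, all these norms are $O(L)$. Taking expectations proves the bounds at fixed $z$. Integrating over $z$ proves the bound on $\mathcal R$. ∎

**Proof of Corollary 1.** Steps 1–4 of Appendix A1 apply unchanged to $\nu=F_{\mathcal T}$ and $\tilde\nu=\tilde F_{\mathcal T}$, with $\Delta=1$. On the event of Lemma A1, they give (A3) with $\varepsilon\le CL^2(n^{-a}+m^{-b})$.

In Step 5, apply Markov's inequality $\sup_{[-t,t]}|Q'|\le(k^2/t)\sup_{[-t,t]}|Q|$ repeatedly. It bounds every directional derivative of $\Gamma$ at zero of order at most $r$ by $L^C\varepsilon$. Polarization gives the same bound for partial derivatives.

By (2), the moments of $F_{\mathcal S}$ up to order $r$ are polynomials in the moments of $f_{\mathcal S}$ and $q_{\mathcal S}$. Splitting integrals at $|w|=CL$ therefore bounds the derivatives of $G-\tilde G$ at zero, up to order $r$, by $L^C\varepsilon$. Now differentiate
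$$
\nu_{2\theta}*g-\tilde\nu_{2\theta}*\tilde g=G\,\Gamma+(G-\tilde G)\,(\tilde\nu_{2\theta}*\tilde g)/\tilde G
$$
at zero. This gives $\|(\Psi F_{\mathcal T})*g-(\Psi\tilde F_{\mathcal T})*\tilde g\|\le L^C\varepsilon$. The argument following (A4) applies because $\int(|\Psi|-L^{r+1})_+\,d\tilde F_{\mathcal T}=O(1/N)$. ∎

## Appendix A3. Proof of Theorem 3

We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Let models be indexed by $\omega\in\{\pm1\}^B$, and let $d_1,\dots,d_B$ be pseudometrics. Suppose that changing only $\omega_j$ moves the estimand by at least $\delta$ in $d_j$, and moves the data distribution by at most $1$ in $\|\cdot\|_1$. Then the maximal risk is at least $B\delta/4$ for the loss $\sum_jd_j$, and at least $B\delta^2/8$ for the loss $\sum_jd_j^2$. The condition on the data holds whenever the sum of the squared Hellinger distances of the observations is sufficiently small.

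### A3.1 Building Blocks

Let $Z$ be uniform in both studies. Partition $[0,1]^d$ into cubes of side $\ell$. On cube $j$, let $\zeta_j$ be a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$ and support in the open cube. When $d=0$, there is one cube and $\zeta_1=1$.

Let $\bar g(u)\propto\exp\{-2(1+|u|^2)^{1/2}\}$ be a probability density. Each derivative of $\bar g(u-x)$ is bounded by a constant times $\bar g(u)$, uniformly in $|x|\le2$.

Fix an integer $k$ with $m^{-2kb/\beta}\le N^{-4}$. This is possible because $m\ge N^{c_0}$. Let $\psi=\psi_0*\psi_0^-$, where $\psi_0\ne0$ is smooth, supported in $|u|\le1/4$, and orthogonal to polynomials of degree less than $2k$. For small $h$, put
$$
\xi_i(u)=\psi\{u/h-(2k+2)i\}+\psi\{u/h+(2k+2)i\},\qquad i\in\{1,\dots,I\}^p .
$$
Here $I\asymp1/h$ is a power of two, chosen so that all supports lie in $|u|\le1/4$.

For any choice of signs, the even function $\xi=\sum_i\pm\xi_i$ satisfies
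$$
\|\xi\|_\infty+\|\xi\|\le C,\qquad\|\xi\|_1\ge c,\qquad
\sup_{|\theta|\le1}\|\xi_\theta\|_{H^\beta}\le Ch^{-\beta}. \tag{A5}
$$
The last bound follows from disjointness of the supports for integer $\beta$, and by interpolation otherwise.

Let $e_1$ be the first coordinate vector, and let $c_1>0$ be a small constant.

### A3.2 The Term $N^{-a}$

Take $\rho=c_1N^{-a}$, $h=N^{-a/\beta}$ and $\ell\asymp N^{-a/s}$. Set
$$
F_{\mathcal T}=F_{\mathcal S}=\tfrac12(\delta_0+\delta_{e_1}),\qquad
g(u\mid z)=\bar g(u)+\rho\sum_{i,j}\omega_{ij}\zeta_j(z)\xi_i(u).
$$
Assumption 2 follows from (A5). Since $\rho\ell^{-s}\le C$, the map $z\mapsto g_\theta$ has bounded $s$-Hölder norm in $L^2$. The functions $f_\iota$ and $q_{\mathcal S}$ are bounded linear images of $g$, and $J$ is a bounded bilinear image of $g_\theta$. Thus Assumption 3 holds.

For $|w|\le1/4$, the density $f_{\mathcal T}$ is bounded below, and the first coordinate of $\mu$ is
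$$
\frac{\bar g(w-e_1)}{\bar g(w-e_1)+g(w\mid z)} .
$$
Changing $\omega_{ij}$ moves this function by at least $c\rho h^p\ell^d$ in $L^1$ on the support of $\zeta_j\xi_i$.

Even if all errors were observed, the summed squared Hellinger distance would be at most $CN\rho^2h^p\ell^d\le Cc_1^2$. The number of signs is of order $h^{-p}\ell^{-d}$. Assouad's lemma gives the lower bound $c\rho$.

### A3.3 The Term $\Delta m^{-b}$

By Section A3.2, we may assume that $\Delta\ge1/N$. Take
$$
\rho=c_1m^{-b},\qquad h=m^{-b/\beta},\qquad\ell\asymp m^{-2b/s}.
$$
In this subsection, *negligible* means $O(h^{2k})$, which is $O(N^{-4})$.

**Construction.** The Rudin–Shapiro signs satisfy $|\sum_{l=1}^I\varsigma_le^{\mathrm ilt}|\le\sqrt{2I}$ for all real $t$ when $I$ is a power of two (Rudin, 1959). Use their tensor products as the signs in $\xi$. Then $\|\mathcal F\xi\|_\infty\le Ch^{p/2}$, and therefore
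$$
\|\xi*\xi^-\|^2\le Ch^p,\qquad\|\xi*\xi^-\|_\infty\le\|\xi\|^2\le C. \tag{A6}
$$

Define the symmetric signed measure
$$
\kappa=\frac1{16}(\delta_{e_1}+\delta_{-e_1})*4^{-k}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\delta_{jhe_1}.
$$
It has total mass zero and $\|\kappa\|_1=1/8$. Taylor's formula gives, for smooth $\Phi$,
$$
\Big|\int\Phi\,d\kappa\Big|+\Big|\int\Phi\,\xi\Big|\le Ch^{2k}\sup_{|x|\le2}|\nabla^{2k}\Phi(x)|. \tag{A7}
$$

For $|t|\le1$, let $V^t$ be the compound Poisson distribution with Lévy measure $|\kappa|+t\kappa$. It is symmetric, has bounded exponential moments, and satisfies
$$
\partial_tV^t=\kappa*V^t,\qquad V^t*V^{-t}=V^0*V^0,\qquad
x_1V^t=\{x_1(|\kappa|+t\kappa)\}*V^t. \tag{A8}
$$

Let $F_{\mathcal S}$ have a fixed smooth density $\varphi$ supported in the unit ball. Put $g^\circ=\bar g+\rho\xi$, which is at least $\bar g/2$, and define
$$
g=g^\circ*V^t,\qquad
F_{\mathcal T}=(1-\Delta/2)F_{\mathcal S}+(\Delta/2)V^{-t},\qquad
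t=t(z)=\sum_j\omega_j\zeta_j(z).
$$
Changing $t$ moves fine structure between the exposure and the error. These triples are admissible, the errors are symmetric, and $\Delta_z\le\Delta$.

**Covariate regularity.** By (A8), every $t$-derivative of $f_{\mathcal S}$ or $q_{\mathcal S}$ contains the factor $\varphi*\kappa$ or $(x\varphi)*\kappa$. By (A7), these derivatives are negligible in $L^1$ and $L^2$. The same is then true for the $t$-derivatives of
$$
f_{\mathcal T}=(1-\Delta/2)f_{\mathcal S}+(\Delta/2)\,g^\circ*V^0*V^0. \tag{A9}
$$

Each $t$-derivative of $J(\theta,\cdot)$ convolves it with $\kappa_\theta+\kappa_\theta^-$. The autocorrelation of $g^\circ_\theta$ equals $\rho^2\xi_\theta*\xi_\theta^-$ plus a function with bounded derivatives of every fixed order. By (A7), the $t$-derivatives of $J$ are therefore $O(\rho^2)$ uniformly.

Composition with $t(z)$ multiplies these bounds by at most $C\ell^{-s}$ in the $s$-Hölder norm. Since $\rho^2\ell^{-s}\le C$, Assumption 3 holds.

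**Information.** Let $Q[g]$ be the distribution of $R$ source replicates with error density $g$. We claim that
$$
\chi^2(Q[g^\circ],Q[\bar g])\le C(\rho^4h^p+h^{4k}). \tag{A10}
$$
The density of $Q[\bar g]$ is at least $c\prod_r\bar g(w_r)$. The difference of the two densities is a sum, over nonempty $A\subseteq\{1,\dots,R\}$, of the terms
$$
\rho^{|A|}\prod_{r\notin A}\bar g(w_r)\int\Phi(x)\prod_{r\in A}\xi(w_r-x)\,dx,\qquad
\Phi(x)=\varphi(x)\prod_{r\notin A}\frac{\bar g(w_r-x)}{\bar g(w_r)} .
$$
The function $\Phi$ is supported in the unit ball, and its derivatives are bounded uniformly in the $w_r$. The term vanishes unless $|w_r|\le2$ for all $r\in A$. Its square, divided by the density of $Q[\bar g]$, thus has integral at most
$$
C\rho^{2|A|}\sup_{(w_r)_{r\notin A}}\iint\Phi(x)\Phi(x')\{(\xi*\xi^-)(x-x')\}^{|A|}\,dx\,dx' .
$$
For $|A|=1$, the double integral equals $\|\Phi*\xi\|^2$, which is $O(h^{4k})$ by (A7). For $|A|\ge2$, it is $O(h^p)$ by (A6). This proves (A10).

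Adding an independent $V^t$ variable to each replicate cannot increase the Hellinger distance. Hence (A10) also bounds the squared Hellinger distance between $Q[g^\circ*V^t]$ and $Q[\bar g*V^t]$. By (A7) and (A8), $Q[\bar g*V^t]$ differs negligibly from $Q[\bar g*V^0]$ in total variation. By (A9), the target distributions also differ negligibly.

Changing one sign $\omega_j$ therefore gives a summed squared Hellinger distance of at most
$$
Cm\ell^d\rho^4h^p+CNh^{2k}\le Cc_1^4+o(1).
$$

**Separation.** By (A7) and (A8), replacing $t$ by $-t$ changes the first coordinate of $q_{\mathcal T}$ by
$$
t\Delta\rho\,(x_1\kappa)*\xi*V^0*V^0,
$$
up to a term that is negligible in $L^1$.

The translates of $\xi$ in $(x_1\kappa)*\xi$ have essentially disjoint supports, all within $|w|\le2$. Thus $\|(x_1\kappa)*\xi\|_1\ge c$. Moreover, $V^0*V^0$ is $e^{-1/4}\delta_0$ plus a measure of mass $1-e^{-1/4}$, and $2e^{-1/4}-1>1/2$. The displayed change therefore has $L^1$ norm at least $c|t|\Delta\rho$ on $|w|\le2$.

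On this ball, $c\le f_{\mathcal T}\le C$ and $|q_{\mathcal T}|\le C$, while $f_{\mathcal T}$ changes negligibly. So changing $\omega_j$ moves $\mu$ by at least $c\Delta\rho\ell^d$ in $L^1$ on the product of the ball and cube $j$. Assouad's lemma gives the lower bound $c\Delta\rho$. ∎

**Remark (Positive characteristic functions).** Suppose that $\beta\ge p/2$, and add $2(2I)^{p/2}\psi(u/h)$ to $\xi$. Since $\mathcal F\psi\ge0$, this makes $\mathcal F\xi\ge0$. All the bounds in (A5)–(A7) remain valid except the bound on $\|\xi\|_\infty$. In its place, $\rho\|\xi\|_\infty\le Cc_1$, which suffices for the proof. Also $\mathcal F\bar g>0$, because $\bar g$ is a normal scale mixture, and $\mathcal FV^t>0$. Thus every error characteristic function in the construction is positive.

## Appendix A4. Proof of Theorem 4

Let $\mathcal E$ be the supremum in the theorem. We may assume that $\mathcal E\le1$. In this appendix, *negligible* means $O(e^{-cL^2})$, which is smaller than every negative power of $N$.

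Let $\gamma$ be the standard normal density and $\gamma_2=\gamma*\gamma$. Put
$$
\eta=c_1m^{-1/4},\qquad B=\lfloor(m^{1/2}L^{-2\beta})^{1/(2\beta+1)}\rfloor .
$$
For $\omega\in\{\pm1\}^B$, take $F_{\mathcal S}=N(0,1)$ and
$$
g^\omega(u)=\gamma(u)\Big[1+\eta\sum_{j=1}^B\big\{\cos((jL+\omega_j)u)-e^{-(jL+\omega_j)^2/2}\big\}\Big].
$$
Since $\beta\ge1/2$, we have $\eta B\to0$. Thus $g^\omega$ is a symmetric density between $\gamma/2$ and $2\gamma$. The Fourier transform of any tilt with $|\theta|\le1$ is a sum of Gaussian bumps whose centers are at least $L-2$ apart. Its squared Sobolev norm is at most $C+C\eta^2B(BL)^{2\beta}\le C$.

**Source information.** Relative to the model with standard normal errors, the likelihood ratio of a source pair is
$$
\mathbb E\Big\{\prod_{r=1}^2(g^\omega/\gamma)(w_r-X)\Big\},\qquad X\sim N\{(w_1+w_2)/3,\,1/3\}.
$$
This ratio is at least $1/4$. Expand the product. Every term involving $\omega_j$ is negligible, except the product of the two $j$th cosines. Indeed, each other term either has a negligible coefficient or oscillates in $X$ at frequency at least $L-2$.

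Changing $\omega_j$ therefore changes the ratio by $O(\eta^2)$. The summed squared Hellinger distance of the source sample is at most $Cm\eta^4=Cc_1^4$.

**Consequences of linearity.** Define
$$
\mathcal Kf=\int\hat K(\cdot,y)f(y)\,dy,\qquad
r_\omega(x)=\mathcal K\{g^\omega(\cdot-x)\}-x\,g^\omega(\cdot-x).
$$
Given the source sample, the bias of $\check q$ is $\int r_\omega\,dF_{\mathcal T}$.

Both $\delta_0$ and $(1-e^{-|x|})\delta_0+e^{-|x|}\delta_x$ are admissible target distributions. Jensen's inequality and the triangle inequality give $\{\mathbb E\|r_\omega(x)\|^2\}^{1/2}\le2e^{|x|}\mathcal E$.

The functions $\phi_j(x)=\cos\{(jL-\omega_j)x\}$ have negligible pairwise inner products in $L^2(\gamma)$. Their Gram matrix has bounded norm, so
$$
\sum_{j=1}^B\mathbb E\Big\|\int r_\omega(x)\phi_j(x)\gamma(x)\,dx\Big\|^2
\le C\int\mathbb E\|r_\omega(x)\|^2\gamma(x)\,dx\le C\mathcal E^2. \tag{A11}
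$$

Next take $F_{\mathcal T}=N(0,1)$, for which $f_{\mathcal T}\ge\gamma_2/2$. The conditional variance formula for $\check q$ gives
$$
\mathbb E\iint\hat K(w,y)^2\gamma_2(y)\,dy\,dw\le Cn. \tag{A12}
$$
This justifies exchanging $\mathcal K$ with the integrals in (A11).

**Reduction to sign estimation.** Under the density $\gamma(x)\gamma(w-x)/\gamma_2(w)$, we have $x=w/2+v$ with $v\sim N(0,1/2)$.

In the product $\phi_j(x)(g^\omega/\gamma)(w-x)$, the only term with frequency less than $L-2$ in $v$ is $(\eta/2)\cos(jLw-2\omega_jv)$. Also $\mathbb E\cos(2v)=\mathbb E\{v\sin(2v)\}=e^{-1}$. Therefore, up to negligible multiples of $\gamma_2(w)$,
$$
\begin{aligned}
\int g^\omega(w-x)\phi_j(x)\gamma(x)\,dx&=A_j(w),
&A_j(w)&:=\frac{\eta}{2e}\gamma_2(w)\cos(jLw),\\
\int(x-w/2)\,g^\omega(w-x)\phi_j(x)\gamma(x)\,dx&=\omega_jS_j(w),
&S_j(w)&:=\frac{\eta}{2e}\gamma_2(w)\sin(jLw).
\end{aligned}
$$
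By (A12), the remainders are still negligible in mean square after $\mathcal K$ is applied.

The function $\hat S_j=\mathcal KA_j-(w/2)A_j$ depends only on the source sample. Thus (A11) states that, for every $\omega$,
$$
\sum_{j=1}^B\mathbb E\|\hat S_j-\omega_jS_j\|^2\le C\mathcal E^2+O(e^{-cL^2}).
$$
Since $\|S_j\|\ge c\eta$, Assouad's lemma shows that the left side is at least $cB\eta^2$ for some $\omega$. Hence
$$
\mathcal E\ge c\,\eta B^{1/2}\ge c\,(mL^2)^{-\beta/(4\beta+2)}. \qquad∎
$$
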